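\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Sausages and catastrophes in smallest polytopes]{Sausages and catastrophes in the smallest high-dimensional polytopes containing $n$ congruent balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the convex polytopes of least volume in $\R^d$ that have at most $k$ facets and contain $n$ non-overlapping unit balls, for sufficiently large $d$. If $k\geq (4/3)^d$, we prove that for every $n$ the balls in such a polytope form a sausage: their centres are collinear and consecutive balls touch. This extends the high-dimensional sausage theorem of Betke, Henk and Wills from convex hulls to polytopes. With fewer facets there is a sausage catastrophe, and it occurs when $n$ is polynomial in $k$. Namely, for fixed $\varepsilon>0$ and $b<2/\sqrt3$, large $d$ and $\exp((\ln d)^6)\leq k\leq b^d$, every optimal packing is a sausage if $n\leq k^{1-\varepsilon}$, and none is if $n\geq k^{C(b)}$.
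\end{abstract}
\maketitle

\section{Introduction}
The best way to pack $n$ unit balls in $\R^d$ depends on how they are wrapped \cite{finite-pack,survey}.
\begin{itemize}
\item \textit{In their convex hull}: L. Fejes T\'oth \cite{fejes} conjectured that for $d\geq5$ the volume is least for the \emph{sausage}, in which the centres are collinear and consecutive balls touch. For $d=3,4$ the sausage is beaten once $n$ is large. This change is known as the \emph{sausage catastrophe}.
\item \textit{In a container of fixed shape}: Here the best packings are clusters when $n$ is large, and their density tends to the sphere packing density $\Delta_d$ of $\R^d$.
\end{itemize}

Erdenebaatar and Ninjbat \cite{source} introduced a planar problem lying between these two, in which only the number of sides of the container is prescribed. We consider it in higher dimensions.
\begin{problem}\label{pr}
For $k\geq d+1$, minimise the volume of a convex polytope in $\R^d$ which has at most $k$ facets and contains $n$ non-overlapping unit balls.
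\end{problem}
For $d=2$ they solved it for many pairs $(n,k)$ by means of Wegner's inequality. They also showed that $k$ affects the arrangement: three disks in a row fit into a smaller quadrilateral than three mutually tangent disks do. In high dimensions the closest result known to us concerns the limit $k=\infty$. It is due to Betke, Henk and Wills \cite{bhw1} for large $d$, and to Betke and Henk \cite{bh} in the following form.
\begin{theorem}\label{hull}
If $d\geq42$, then for every $n$ the sausage minimises the volume of the convex hull of $n$ non-overlapping unit balls.
\end{theorem}
A recent preprint \cite{five} announces this for all $d\geq5$. For fixed $\rho<\sqrt2$ and large $d$, it also holds when the balls are enlarged to radius $\rho$ before the hull is taken \cite{bhw2}.

These results do not decide Problem \ref{pr}. If $k$ is at most exponential in $d$, a polytope around a ball is exponentially larger than the ball, and its facets can be adapted to the packing. Moreover, the smallest polytope is unknown in general even for $n=1$, so there is no formula for the volume to be beaten. Nevertheless, the optimal arrangement can be found exactly. Fix $0<\varepsilon<1$ and $1<b<2/\sqrt3$, and let $d$ be sufficiently large. In Theorems \ref{sausage} and \ref{catastrophe} we prove that
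\begin{itemize}
\item if $k\geq(4/3)^d$, then every optimal packing is a sausage, for all $n$;
\item if $k\geq\exp((\ln d)^6)$ and $n\leq k^{1-\varepsilon}$, then every optimal packing is a sausage;
\item if $d^6\leq k\leq b^d$ and $n\geq k^{C(b)}$, then no optimal packing has collinear centres.
\end{itemize}
Thus the catastrophe, which for convex hulls belongs to low dimensions, reappears in all high dimensions. It disappears when $k$ passes from about $(4/3)^{d/2}$ to $(4/3)^d$. The base $4/3$ cannot be lowered even to $1.32$ without proving a sphere packing bound stronger than any we know; see the remarks after Theorem \ref{sausage}.

The proofs compare unknown optimal polytopes with each other by trading facets. Proposition \ref{drop} shows that removing a facet costs little, and Proposition \ref{trim} that a well chosen cut gains much more. Some open problems are collected in the last section.

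\section{Preliminaries}
We write $\|X\|$ for the volume of $X$ in the relevant dimension, $|x|$ for the length of a vector, and $a^+=\max(a,0)$. The unit ball of $\R^D$ is $B=B^D$. Its volume $\kappa_D$ satisfies $\kappa_{D-1}\leq\sqrt D\,\kappa_D$ and $\kappa_D\leq(5/\sqrt D)^D$. Let $\PP_D(k)$ be the family of $D$-dimensional convex polytopes with at most $k$ facets, and let $v_D(k)$ be the least volume of a member containing $B^D$. The minimum in Problem \ref{pr} is denoted by $V_d(n,k)$. Both minima are attained, since convex bodies of bounded volume containing a unit ball have bounded diameter.

By the Brunn--Minkowski inequality, the volumes of $G\cap\{\ip xu=z\}$ and $G\cap\{\ip xu\geq z\}$ are log-concave in $z$ when $G$ is convex. By Gr\"unbaum's inequality \cite{grunbaum}, a closed half space containing the centroid of a convex body contains at least $1/e$ of its volume. By a theorem of Minkowski, the distance from the centroid of a convex body in $\R^D$ to a supporting hyperplane is at least $1/(D+1)$ of the corresponding width.

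Let the facets of a polytope $P$ have areas $f_i$, outer unit normals $u_i$ and centroids $c_i$. The volume is a differentiable function of the support numbers, with partial derivatives $f_i$; see \cite{schneider}. The divergence theorem gives, for every matrix $M$,
\begin{equation}\label{div}
\sum_i f_i\ip{u_i}{Mc_i}=\|P\|\operatorname{tr}M.
\end{equation}

The next result of Klee \cite{klee} is the higher-dimensional form of the midpoint theorem used in \cite{source}.
\begin{theorem}\label{centroid}
If $P$ has least volume among the members of $\PP_d(k)$ containing a given convex body, then the centroid of each facet of $P$ belongs to that body.
\end{theorem}

The sphere in $\R^D$ can be covered by $O(D^2\sin^{-D}\varphi)$ caps of radius $\varphi<\pi/2$, uniformly in $\varphi$ \cite{bw}. Taking tangent half spaces at their centres, with $\cos\varphi=1/\rho$, gives the following.
\begin{theorem}\label{cover}
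There is an absolute constant $C_0$ such that for $D\geq4$ and $\rho>1$ some polytope $W$ with $B^D\subset W\subset\rho B^D$ has at most $C_0D^2(1-\rho^{-2})^{-D/2}$ facets.
\end{theorem}

We also need the bound of Kabatiansky and Levenshtein \cite{kl}; see Chap. 9 in \cite{splag}.
\begin{theorem}\label{kl}
Fix $0<\theta\leq\pi/3$. A set of unit vectors in $\R^D$ with pairwise angles at least $\theta$ has at most $\bigl(2^{0.599}\sin\frac\theta2\bigr)^{-D}e^{o(D)}$ elements as $D\to\infty$.
\end{theorem}

Finally, the cap cut from $\rho B$ by a hyperplane at distance $h\leq\rho$ from the origin lies in a half ball of radius $\sqrt{\rho^2-h^2}$. So the facets of a member of $\PP_D(k)$ containing $B$ remove at most $\frac k2\kappa_D(\rho^2-1)^{D/2}$ from the volume of $\rho B$. This gives the standard estimate
\begin{equation}\label{lower}
v_D(k)\geq\tfrac12\kappa_D\,\rho_D(k)^D,\qquad\text{where}\quad \rho_D(k)=(1-k^{-2/D})^{-1/2}\geq\sqrt{\frac D{2\ln k}}.
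\end{equation}

\section{The main results}
We begin with the two tools for trading facets.
\begin{proposition}\label{drop}
Let $D\geq 2$, $k\geq6D^2$ and $j\geq0$. Every $P\in\PP_D(k+j)$ is contained in some $P'\in\PP_D(k)$ with $\|P'\|\leq\exp(2D^2j/k)\|P\|$.
\end{proposition}
\begin{proof}
It suffices to show that if $P$ has more than $k$ facets, then one can be dropped at the cost of a factor $1+2D^2/k$. Put the centroid of $P$ at the origin, and let $w_i$ be the width of $P$ in direction $u_i$. Then $w_i\leq(D+1)\ip{u_i}{c_i}$, so $\sum f_iw_i\leq2D^2\|P\|$ by \eqref{div}. Hence the area $f$ and the width $w$ belonging to some facet satisfy
\[fw\leq\frac{2D^2}k\|P\|\leq\frac{\|P\|}e.\]

Omit the inequality defining this facet. Let $g(z)$ be the area of the parallel section of the resulting polyhedron at signed distance $z$ beyond the facet. Then $g(0)=f$, and $g(-a)\geq\|P\|/w\geq ef$ for some $0<a\leq w$. Log-concavity gives $g(z)\leq fe^{-z/w}$ for $z\geq0$. So the added volume is at most $fw$. In particular the new polyhedron has finite volume and is bounded.
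\end{proof}
\noindent{\em Remarks}: Dropping a facet was studied by Reisner, Sch\"utt and Werner \cite{rsw}, who obtained a better order in $k$ for fixed $D$. We need a bound which is useful when $k$ is far below exponential in $D$. Mostly we use it for $D\leq d$ and $j\leq k/d^3$, where the factor is at most $e^{2/d}$.

\begin{proposition}\label{trim}
Let $B\subset G\in\PP_D(k)$ and $0<s<r<1$. For every convex body $H\subset\R^D$ with $\|H\|\leq\|G\|$ there is a set $U$ of at most $\lceil2D\ln(1/r)\,(2k)^{2s/(r+s)}\rceil$ unit vectors such that
\[\|\{x\in H:\ip xu\leq s\text{ for all }u\in U\}\|\leq2r^D\|G\|.\]
\end{proposition}
\begin{proof}
Put $\lambda=2s/(r+s)$ and $p=\frac12(2k)^{-\lambda}$. We choose the vectors greedily. Suppose that the remaining part $H'$ of $H$ has volume greater than $2r^D\|G\|$. Then at least half of $H'$ lies outside $rG$. Each point outside $rG$ satisfies $\ip xu>r$ for some facet normal $u$ of $G$. So for one such $u$ the proportion $S(z)$ of $H'$ on which $\ip xu>z$ satisfies $S(r)\geq1/(2k)$.

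If $S(-s)<\frac12$, then the vector $-u$ removes at least half of $H'$. Otherwise, since $s=\lambda r+(1-\lambda)(-s)$, log-concavity gives $S(s)\geq S(r)^\lambda S(-s)^{1-\lambda}\geq p$. In both cases one more vector removes a proportion at least $p$. Hence the process stops after at most $\lceil D\ln(1/r)/p\rceil$ steps.
\end{proof}

From here to the end of the proof of Theorem \ref{sausage}, we fix $0<\varepsilon<1$, take $d$ sufficiently large in terms of $\varepsilon$ alone, and assume that
\begin{itemize}
\item[(a)] $k\geq(4/3)^d$, or
\item[(b)] $k\geq\exp((\ln d)^6)$ and $n\leq k^{1-\varepsilon}$.
\end{itemize}
In either case $\ln k\geq(\ln d)^6$. We put
\[t=(\ln d)^{-9/4}.\]
Our first application shows that the two ends of a sausage can be wrapped almost for free.
\begin{proposition}\label{ends}
Let $D\in\{d-1,d\}$ and $\ell\geq0$. Some member of $\PP_D(k)$ contains $[0,\ell e_1]+B^D$ and has volume at most $(1+t)(\ell+4t)\,v_{D-1}(k)$.
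\end{proposition}
\begin{proof}
Let $B^{D-1}\subset Q\in\PP_{D-1}(k)$ with $\|Q\|=v_{D-1}(k)$. Apply Proposition \ref{trim} with $G=H=Q$, $s=\sqrt{1-t^2}$ and $r=1-t^2/4$. The trimmed body $Q'$ satisfies $\|Q'\|\leq2r^{D-1}\|Q\|\leq t\|Q\|$. Since $2s/(r+s)\leq1-t^2/8$, we have $|U|\leq dk^{1-t^2/8}$. Also $k^{t^2/8}\geq\exp((\ln d)^{3/2}/8)$, so $2|U|+2\leq k/d^3$.

Write the points of the prism $[-1,\ell+1]\times Q$ as $(z,x)$, and cut it by the half spaces
\[s\ip xu-tz\leq1,\qquad s\ip xu+t(z-\ell)\leq1\qquad(u\in U).\]
They contain $[0,\ell e_1]+B^D$ because $s^2+t^2=1$. A surviving point with $z\leq-t$ or $z\geq\ell+t$ has $\ip xu\leq s$ for all $u\in U$, that is, $x\in Q'$. So the resulting polytope has volume at most $(\ell+2t)\|Q\|+2\|Q'\|\leq(\ell+4t)\|Q\|$. Proposition \ref{drop} removes its surplus facets at the cost of a factor $e^{2/d}\leq1+t$.
\end{proof}

The second application shows that balls which overlap slightly still need, up to a constant factor, as much room each as a single ball.
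\begin{proposition}\label{cells}
There is $\tau=\tau(\varepsilon)\in(\frac34,1)$ with the following property. Let $D=d-2$, and let $Y\subset\R^D$ consist of at most $n$ points with mutual distances at least $2\tau$. If $Y+B\subset P\in\PP_D(k)$, then $\|P\|\geq\frac14|Y|\,v_D(k)$.
\end{proposition}
\begin{proof}
Put $\zeta=10^{-4}$, and choose $\tau\in[1-\zeta,1)$ so that $s=\sqrt{1-\tau^2}\leq\varepsilon/16$. Translate a point of $Y$ to the origin and denote the other points by $y_l$. It suffices to prove that the Dirichlet--Voronoi cell
\[Z=\{x\in P:\ip x{y_l}\leq\tfrac12|y_l|^2\text{ for all }l\}\]
has volume at least $\frac14v_D(k)$.

Assume first that (a) holds. Then $\rho_0=\rho_D(k)\leq4/\sqrt7<1.512$. For $\rho=(1+\zeta)\rho_0$ we have
\[1-\rho^{-2}=k^{-2/D}+\rho_0^{-2}\bigl(1-(1+\zeta)^{-2}\bigr)\geq(1+\zeta/2)k^{-2/D}.\]
So Theorem \ref{cover} gives a polytope $W$ between $B$ and $\rho B$ with at most $k/d^3$ facets. Since $B\subset P\cap W$, Proposition \ref{drop} yields
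\begin{equation}\label{inball}
\|P\cap\rho B\|\geq\|P\cap W\|\geq\tfrac12v_D(k).
\end{equation}

Only the points with $|y_l|<2\rho$ cut anything from $\rho B$. Divide them into boundedly many shells $a\leq|y|<a+\zeta$, where $a=2(1-\zeta)+i\zeta$ and $i=0,1,\dots$. If two points $y,y'$ of a shell make an angle $\theta$ at the origin, then
\[4\tau^2\leq(|y|-|y'|)^2+4|y||y'|\sin^2\tfrac\theta2\leq\zeta^2+4(a+\zeta)^2\sin^2\tfrac\theta2.\]
Thus $\sin\frac\theta2\geq(1-3\zeta)/a$, and this last number is less than $\frac12$. As $2^{0.599}>1.514$, Theorem \ref{kl} shows that the shell has at most $\bigl(a/(1.514(1-3\zeta))\bigr)^De^{o(D)}$ points. Each of them cuts from $\rho B$ a cap of volume at most $\kappa_D(\rho^2-a^2/4)^{D/2}$. Since $a\sqrt{\rho^2-a^2/4}\leq\rho^2$, the caps from all shells have total volume at most
\[\kappa_D\rho_0^D\left(\frac{1.512\,(1+\zeta)^2}{1.514\,(1-3\zeta)}\right)^De^{o(D)}.\]
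The fraction is less than $0.9995$. By \eqref{lower} the total is at most $\frac14v_D(k)$, and \eqref{inball} finishes this case.

Now assume that (b) holds and $k<(4/3)^d$. Put $w_l=y_l/|y_l|$ and
\[G=\{x\in P:\ip x{w_l}\leq1\text{ for all }l\},\qquad G_0=\{x\in P:\ip x{w_l}\leq\tau\text{ for all }l\}.\]
Then $B\subset G\in\PP_D(2k)$ and $\tau G\subset G_0\subset Z$. The walls of $G_0$ cut into $B$, and we shall imitate each of them by walls which do not.

Let $H_l=\{x\in G:\ip x{w_l}\geq\tau\}$. Apply Proposition \ref{trim} to $G$ and $H_l-\tau w_l$, with the above $s$ and $r=\frac14$. Since $2s/(r+s)\leq\varepsilon/2$, we obtain a set $U_l$ of at most $6dk^{\varepsilon/2}$ vectors. For $u\in U_l$ put $z=\tau w_l+su$. The half space $\ip xz\leq|z|$ contains $B$. On the other hand, if $x\in H_l$ and $\ip{x-\tau w_l}u>s$, then
\[\ip xz>\tau^2+s\tau\ip{w_l}u+s^2=\frac{1+|z|^2}2\geq|z|.\]
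Let $G'$ be the intersection of $G$ with all these half spaces, for all $l$. It follows that $\|G'\cap H_l\|\leq2\cdot4^{-D}\|G\|$. As $n<(4/3)^d$ and $\|G\|\leq(4/3)^D\|G_0\|$, we get
\[\|G'\|\leq\|G_0\|+2n\,4^{-D}\|G\|\leq2\|G_0\|.\]
The polytope $G'$ contains $B$ and has at most $k+7dk^{1-\varepsilon/2}\leq k+k/d^3$ facets. By Proposition \ref{drop}, $v_D(k)\leq2\|G'\|\leq4\|Z\|$.
\end{proof}

We are ready for the first main result.
\begin{theorem}\label{sausage}
For every $0<\varepsilon<1$ there is $d_0$ with the following property. Let $d\geq d_0$ and $n\geq2$, and suppose that
\begin{itemize}
\item[(a)] $k\geq(4/3)^d$, or
\item[(b)] $k\geq\exp((\ln d)^6)$ and $n\leq k^{1-\varepsilon}$.
\end{itemize}
Then in every solution of Problem \ref{pr} the balls form a sausage. Moreover,
\[1\leq\frac{V_d(n,k)}{2(n-1)\,v_{d-1}(k)}\leq1+\frac1{(\ln d)^2}.\]
\end{theorem}
\begin{proof}
Let $P$ be an optimal polytope, $X$ the set of centres and $K$ its convex hull, so that $K+B\subset P$. Put $V=\|P\|$ and $v=v_{d-1}(k)$. Proposition \ref{ends}, with $(D,\ell)=(d,2n-2)$ and with $(D,\ell)=(d-1,0)$, gives
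\begin{equation}\label{upper}
V\leq(1+4t)\,2(n-1)v,\qquad v\leq5t\,v_{d-2}(k).
\end{equation}

Choose coordinates so that $0$ and $Le_1$ are two centres at maximal distance. Then $L\geq2$, and $0\leq x_1\leq L$ on $K$. Write $x^\perp=x-x_1e_1$, and let $\delta$ be the maximum of $|x^\perp|$ on $K$. We may assume that it is attained at a centre with $x^\perp=\delta e_2$. Let $T\subset K$ be the triangle spanned by this centre, $0$ and $Le_1$. In the first four steps we assume $\delta>0$ and reach a contradiction.

\medskip
\noindent{\bf Step 1: The centres are close to a line.}
The triangle $T$ lies in the plane $E$ spanned by $e_1,e_2$. It contains a rectangle $R$ with sides $\frac12$ and $\frac12\min(\delta,1)$, whose diameter is less than $1$. Put $\eta=\frac23(1-\tau)$. The $n$ rectangles
\[(1-\eta)x+\eta R\qquad(x\in X)\]
lie in $K$, are parallel to $E$, and have mutual distances at least $2-3\eta=2\tau$.

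For $z\in E$ let $Y(z)$ be the set of points in which the flat $z+E^\perp$ meets these rectangles. The section of $P$ by this flat has at most $k$ facets and contains the unit $(d-2)$-balls centred at the points of $Y(z)$. By Proposition \ref{cells} and \eqref{upper},
\[4nv\geq V\geq\frac{v_{d-2}(k)}4\int_E|Y(z)|\,dz\geq\frac{nv\,\eta^2\min(\delta,1)}{80t}.\]
Hence
\begin{equation}\label{near}
\delta\leq320\,t/\eta^2.
\end{equation}
If $w$ is the difference of two distinct centres, then
\begin{equation}\label{diff}
|w^\perp|\leq2\delta,\qquad w_1^2\geq4-4\delta^2\geq2.
\end{equation}
In particular $L\geq2(n-1)\sqrt{1-\delta^2}$. Since $\delta^2=o(t)$, \eqref{upper} gives
\begin{equation}\label{prism}
V\leq(1+5t)Lv.
\end{equation}

\medskip
\noindent{\bf Step 2: Little of $P$, or of its shadow, lies beyond the ends.}
Put
\[y=x_1/L,\qquad\alpha=\frac1{60\ln d}.\]
By \eqref{near} we have $\delta\leq\alpha^2$. Let $m(z)=\|P\cap\{y\leq z\}\|$. Each section of $P$ at a level $y\in[0,1]$ contains a unit $(d-1)$-ball, so it has area at least $v$. By \eqref{prism}, $m(0)\leq5tLv$, and therefore $m(10t)\geq m(0)+10tLv\geq3m(0)$. Log-concavity yields
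\[m(-\alpha/2)\leq V\exp\Bigl(-\frac\alpha{20t}\Bigr)\leq\frac V{d^3}.\]

Let $f_i,u_i,c_i$ refer to the facets of $P$, and write $u_{i1},u_{i2}$ for the first two coordinates of $u_i$. Let $\nu$ be the measure on the boundary of $P$ which is $u_{i2}^+$ times area on the $i$th facet. For an interval $J$, the number $\nu(y\in J)$ is the area of the projection of $P\cap\{y\in J\}$ along $e_2$.

If $A\subset P$ is convex, then $(1-\frac1d)A+\frac1d[-e_2,e_2]$ lies in $P$. Its volume is at least $\frac2d(1-\frac1d)^{d-1}\geq\frac1{2d}$ times the area of the projection of $A$. Apply this to $A=P$ and to $A=P\cap\{y\leq-\alpha\}$. In the second case the new set lies in $\{y\leq-\alpha/2\}$. Arguing symmetrically at the other end, we get
\begin{equation}\label{tails}
\nu(\partial P)\leq2dV,\qquad\nu(y\leq-\alpha)\leq\frac{2V}{d^2},\qquad\nu(y\geq1+\alpha)\leq\frac{2V}{d^2}.
\end{equation}
On the other hand, the projection of $P$ contains the section $P\cap\{x_2=0\}$. Slicing this section and using \eqref{upper} and \eqref{prism}, we find
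\begin{equation}\label{middle}
\nu\bigl(\tfrac13\leq y\leq\tfrac23\bigr)\geq\frac L3\,v_{d-2}(k)\geq\frac{Lv}{15t}\geq2V.
\end{equation}

\medskip
\noindent{\bf Step 3: Many facets have their centroids away from the ends.}
Call a facet \emph{central} if $\alpha\leq y\leq1-\alpha$ at its centroid. Consider a facet whose centroid has $y<\alpha$, and let $S(z)$ be the proportion of it on which $y\geq z$. Gr\"unbaum's inequality gives $S(\alpha)\leq1-1/e$. If $S(-\alpha)\geq0.95$, then $S(\alpha)\leq\frac23S(-\alpha)$, and log-concavity gives $S(\frac13)\leq(\frac23)^{1/(6\alpha)}\leq d^{-4}$. So in every case
\[S(\tfrac13)\leq d^{-4}+20\,(1-S(-\alpha)).\]
A symmetric bound holds at the other end. Multiply these bounds by $f_iu_{i2}^+$ and sum. By \eqref{tails}, the non-central facets contribute at most $2V/d^3+80V/d^2\leq V$ to the left side of \eqref{middle}. Therefore
\begin{equation}\label{central}
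\sum_{i\text{ central}}f_iu_{i2}^+\geq V.
\end{equation}

\medskip
\noindent{\bf Step 4: Straightening the packing reduces the volume.}
By Theorem \ref{centroid}, $c_i\in K+B$. Hence $c_i=p_i+u_i$, where $p_i$ maximises $\ip{\cdot}{u_i}$ on $K$. Put $q_i=\ip{u_i^\perp}{p_i^\perp}$. The maximality of $p_i$ gives
\begin{equation}\label{compare}
q_i\geq\ip{u_i^\perp}{z^\perp}\quad\text{for all }z\in K\text{ with }z_1=p_{i1}.
\end{equation}
Taking $z$ on the axis shows that $q_i\geq0$, and clearly $q_i\leq\delta$.

We claim that $|u_{i1}|\leq\alpha$ for a central facet. If $u_{i1}\leq0$, then $p_{i1}=c_{i1}-u_{i1}\geq\alpha$. Comparing $p_i$ with $0\in K$ gives $|u_{i1}|p_{i1}\leq q_i\leq\delta\leq\alpha^2$, as required. If $u_{i1}\geq0$, we compare with $Le_1$ instead. Since $L\geq2$, the claim implies $\alpha/2\leq p_{i1}/L\leq1-\alpha/2$. So $T$ contains the point $p_{i1}e_1+\frac12\alpha\delta e_2$. Now \eqref{compare} and \eqref{central} give
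\begin{equation}\label{force}
\sum_if_iq_i\geq\tfrac12\alpha\delta V.
\end{equation}

For a diagonal matrix $M$ and small $\lambda\geq0$, put $A_\lambda=I+\lambda M$ and
\[P_\lambda=A_\lambda\{x:\ip x{u_i}\leq\ip{p_i}{u_i}+|A_\lambda^{-1}u_i|\text{ for all }i\}.\]
Then $P_0=P$ and $A_\lambda K+B\subset P_\lambda\in\PP_d(k)$. Using \eqref{div}, we obtain
\begin{equation}\label{variation}
\frac d{d\lambda}\|P_\lambda\|\Big|_{\lambda=0}=V\operatorname{tr}M-\sum_if_i\ip{u_i}{Mu_i}=\sum_if_i\ip{u_i}{Mp_i}.
\end{equation}

Take $M=\operatorname{diag}(2\delta^2,-1,\dots,-1)$. By \eqref{diff}, every difference $w$ of two centres satisfies $\ip w{Mw}\geq0$, and hence $|A_\lambda w|\geq|w|$. Thus $P_\lambda$ contains $n$ non-overlapping unit balls. By \eqref{div}, $\sum f_iu_{i1}p_{i1}=V-\sum f_iu_{i1}^2\leq V$. Together with \eqref{force}, this shows that the derivative \eqref{variation} is at most
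\[2\delta^2V-\tfrac12\alpha\delta V<0,\]
contrary to the minimality of $P$.

\medskip
\noindent{\bf Step 5: Consecutive balls touch.}
We now know that $K=[0,Le_1]$, with $L\geq2(n-1)$. The derivation of \eqref{variation} did not use $\delta>0$. For $M=\operatorname{diag}(-1,0,\dots,0)$ the derivative equals $-L\sum f_iu_{i1}^+$, which is negative because $P$ is bounded. If $L>2(n-1)$, then $P_\lambda$ would still contain a sausage of $n$ balls for small $\lambda$, a contradiction. So $L=2(n-1)$ and the balls form a sausage.

Finally, slicing gives $V\geq Lv=2(n-1)v$. The upper bound follows from \eqref{upper}, since $4t\leq(\ln d)^{-2}$.
\end{proof}
\noindent{\em Remarks}: Letting $k\to\infty$ in (a) recovers Theorem \ref{hull} for large $d$, which we have not used. Working with Dirichlet--Voronoi cells, and exploiting the fact that $\kappa_{d-2}$ is much larger than $\kappa_{d-1}$, are ideas from \cite{bhw1,bhw2}. The second inequality in \eqref{upper} is our substitute for that fact. We have not estimated $d_0$.

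The base in (a) is tied to the sphere packing problem. Fix $b>1$ and suppose that, for large $d$ and $k=\lceil b^d\rceil$, sausages are optimal for all $n$. Comparison with large cubes gives $2v_{d-1}(k)\leq\kappa_d/\Delta_d$, so \eqref{lower} implies
\[\Delta_d\leq(1-b^{-2})^{d/2+o(d)}.\]
For $b=4/3$ this gives $\Delta_d\leq2^{-0.596d}$ for large $d$, nearly the bound of \cite{kl}. For $b=1.32$ it would give $\Delta_d\leq2^{-0.615d}$. We know of no such bound, even after the recent exponential improvements of \cite{kl}; see \cite{zubrilina}.

The second main result shows that with fewer facets the sausage is beaten already by polynomially many balls.
\begin{theorem}\label{catastrophe}
For every $1<b<2/\sqrt3$ there is $C=C(b)$ such that if $d\geq C$, $d^6\leq k\leq b^d$ and $n\geq k^C$, then no solution of Problem \ref{pr} has collinear centres.
\end{theorem}
\begin{proof}
Put $v=v_{d-1}(k)$. A member of $\PP_d(k)$ containing $n$ collinear balls has volume at least $2(n-1)v\geq nv$. So it suffices to show that $V_d(n,k)<nv$.

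We use the classical saturation argument. Let $W$ be a polytope with $B^j\subset W\subset\rho B^j$, and define $a$ by $\|aW\|=2^j\kappa_jn$. Then $a\geq2n^{1/j}/\rho$. A maximal subset of $aW$ with mutual distances at least $2$ has at least $n$ points, because the balls of radius $2$ around them cover $aW$. Thus $(a+1)W$ contains $n$ non-overlapping unit $j$-balls, and
\begin{equation}\label{cluster}
\|(a+1)W\|\leq(2+\rho n^{-1/j})^j\kappa_jn.
\end{equation}
Put $A=3600$, and define the absolute constant $\rho$ by $(1-\rho^{-2})^{-1/2}=e^{1/(8A)}$. By Theorem \ref{cover} we can take $W$ with at most $C_0j^2e^{j/(8A)}$ facets.

Assume first that $\ln k\leq d/(4A)$. Take $j=\lceil A\ln k\rceil$, so that $j\leq2A\ln k\leq d/2$. Then $W$ has at most $C_0j^2k^{1/4}\leq\sqrt k$ facets. If $C\geq2A\ln\rho$, then $n\geq\rho^j$, and \eqref{cluster} is at most $(15/\sqrt j)^jn$.

Write $v=\kappa_{d-1}r^{d-1}$. By \eqref{lower}, $r\geq\frac12\sqrt{d/\ln k}$. Consider the sections of a polytope attaining $v$ by $(d-j)$-dimensional subspaces through the centre of its ball. By polar coordinates and Jensen's inequality, their mean volume is at most $\kappa_{d-j}r^{d-j}$. Hence
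\[v_{d-j}(k)\leq\kappa_{d-j}r^{d-j}\leq(\sqrt d/r)^{j-1}v\leq(2\sqrt{\ln k})^jv.\]
Since $k\geq d^6$, Proposition \ref{drop} gives a polytope $Q\supset B^{d-j}$ with at most $k-\lfloor\sqrt k\rfloor$ facets and $\|Q\|\leq2v_{d-j}(k)$. The product $(a+1)W\times Q$ belongs to $\PP_d(k)$ and contains $n$ non-overlapping unit balls. Its volume is at most
\[2\bigl(30\sqrt{(\ln k)/j}\,\bigr)^jnv\leq2^{1-j}nv<nv.\]

Now assume that $\ln k>d/(4A)$, and take $j=d$. Then $W$ has at most $C_0d^2\sqrt k\leq k$ facets. Since $b<2/\sqrt3$, there is $0<\gamma<1$ with $(1-b^{-2})^{-1/2}\geq2+3\gamma$. For large $d$, \eqref{lower} and $k\leq b^d$ give $v\geq\frac12\kappa_{d-1}(2+2\gamma)^{d-1}$. If $C\geq4A\ln(\rho/\gamma)$, then $n\geq(\rho/\gamma)^d$. So \eqref{cluster} is at most $(2+\gamma)^d\kappa_dn$, which is less than $nv$ for large $d$.
\end{proof}
\noindent{\em Remarks}: Let $N(d,k)$ be the least $n$ for which some optimal packing is not a sausage. For large $d$, Theorems \ref{sausage} and \ref{catastrophe} give
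\[k^{1-\varepsilon}<N(d,k)\leq\lceil k^{C(b)}\rceil\qquad\text{if }\exp((\ln d)^6)\leq k\leq b^d,\]
while $N(d,k)=\infty$ if $k\geq(4/3)^d$.

\section{Final discussions}
Our results locate the catastrophe only up to the exponent. It would be interesting to know whether $\ln N(d,k)/\ln k$ has a limit when $k$ grows faster than every power of $d$ but slower than every exponential.

The assumption $k\geq\exp((\ln d)^6)$ comes from Steps 2 and 3. There we lose a factor of order $d$ in passing from volumes to shadows, and must recover it from the tails. We expect that polynomially many facets suffice.
\begin{conjecture}
For every $0<\varepsilon<1$ there is $C$ such that all optimal packings are sausages whenever $d\geq C$, $k\geq d^C$ and $n\leq k^{1-\varepsilon}$.
\end{conjecture}

The gap between the bases $2/\sqrt3$ and $4/3$ reflects the gap between the known lower and upper bounds for $\Delta_d$. By the remarks after Theorem \ref{sausage}, the number of facets needed to prevent the catastrophe is at least $(1-\Delta_d^{2/d})^{-d/2}e^{-o(d)}$. Is this the true exponential order, or can packings of intermediate dimension beat both sausages and clusters?

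Finally, our method needs very large $d$, and says nothing about the planar conjectures in \cite{source}. In view of \cite{five}, we propose the following polytopal form of the sausage conjecture. Theorem \ref{sausage} proves it for all but finitely many $d$.
\begin{conjecture}
For every $d\geq5$ there is $k_0(d)$ such that for all $k\geq k_0(d)$ and all $n$, the balls in every solution of Problem \ref{pr} form a sausage.
\end{conjecture}

\end{document}
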